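\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Optimal Mechanism for an R\&D Race with Unknown Feasibility and Concealable Discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the mechanism design problem behind the two-stage R\&D race of Song and Zhao. Identical firms start together on a first stage that may be infeasible. They can hide discoveries and quit unobserved, but cannot pause or re-enter, and they do not discount. A sponsor who commits and controls communication divides a fixed value that exists only upon success. For every number $n\ge2$ of firms, and all parameters at which research is initially profitable, we find the highest probability of success over all mechanisms and all their equilibria. It is attained by hiding the first discovery from one randomly chosen rival, which then usually receives the whole value. Under this mechanism competition always beats monopoly: the probability of missing a feasible project is less than the square of the monopolist's. Every optimal mechanism sustains research on an already solved problem and pays firms that discovered nothing.
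\end{abstract}

\section{Introduction}

Suppose that a ministry wants a new aircraft, and that nobody knows whether its engine can be built. The contract has a fixed value and is paid only on success. A contractor that fails for a long time becomes discouraged and quietly closes its laboratory. A contractor that succeeds may keep the news to itself. Song and Zhao \cite{SZ} study two such firms under one set of rules, in which a disclosed solution becomes public and each stage carries its own reward. They find that firms conceal late discoveries, and that a single contractor can be more likely to succeed than two competitors. But the ministry writes the rules. What is the highest probability of success that the contract can buy? Who should be told of a discovery, and who should be paid? Is there still a case for monopoly when the rules are chosen well?

This paper answers these questions for Song and Zhao's technology with any number $n\ge2$ of firms. As in their model, firms are identical, start together, cannot pause or re-enter, and do not discount, and research is initially profitable. We add a sponsor who commits to a mechanism and through whom all communication passes. The mechanism may use private messages, secret lotteries, unequal treatment and any nonnegative division of the project's value. Equilibria may be asymmetric or mixed.

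Our main theorem gives the exact optimum and a mechanism that attains it. All firms work toward a common deadline, which is the root of one explicit equation. The first firm to report a discovery wins the contract with probability less than $1/n$. Otherwise the sponsor secretly chooses one of its rivals, the \emph{successor}, and dismisses everyone else. The successor is told nothing and goes on researching. After a random delay it is handed the solution, unless it has found one itself. It then completes the second stage and collects the whole value.

The reason is that a prize for discovery pays too much early on, when firms are optimistic, and too little later. The successor carries the proceeds of an early discovery forward to the dates at which firms want to quit. One successor is enough, so little research is duplicated. Disclosure limits how far rewards can be postponed, since a discoverer can always pose as a firm that is still searching.

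For welfare, the theorem implies that with two or more firms the optimal mechanism sustains more than twice the research of the best monopoly. The case for monopoly in \cite{SZ} therefore comes from the rules of that game. In Song and Zhao's high-cost example, the probability of success is $0.356$ under their competition, $0.400$ under monopoly, and $0.611$ under the optimal mechanism with the same two firms and the same budget.

Section 2 discusses earlier work and Section 3 sets out the design problem. Section 4 contains the results and Section 5 concludes. The longer proofs are in the appendices.

\section{Literature Review}

Choi \cite{Choi} introduced an unknown success rate into a two-stage race, and Bloch and Markowitz \cite{BM} studied delay in the disclosure of intermediate results. Song and Zhao \cite{SZ} combine unknown feasibility with voluntary disclosure and hidden exit. We take from them the technology and the welfare criterion, but use none of their equilibrium results in our proofs. Learning is of the exponential-bandit kind \cite{KRC}.

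The closest work on design is by Halac, Kartik and Liu \cite{HKL}, who also maximize the probability of an innovation of unknown feasibility. They show that hiding successes and sharing the prize can beat a public winner-takes-all contest. They find the best contest within a class that restricts both prize schemes and disclosure policies. The idea of concealing success in order to slow discouragement is theirs. Bimpikis, Ehsani and Mostagir \cite{BEM} study awards and disclosure in a two-stage contest with learning, and Moroni \cite{Moroni} studies contracts for a team working through two publicly observed milestones. Ely, Georgiadis, Khorasani and Rayo \cite{EGKR} optimize over general contests when feasibility is known. We optimize over all mechanisms when it is unknown and discoveries are private. Agents in \cite{HKL} can shirk and resume work, whereas ours can only stay or leave, so our theorem does not solve their model.

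Several ingredients have precedents. Deferring pay in order to retain an agent is a classical idea \cite{Lazear}. Wu \cite{Wu} shows that payments to those who did not make a breakthrough can restore efficient experimentation. Constraints against concealing progress are central in Green and Taylor \cite{GT}, Curello and Sinander \cite{CS} and Li \cite{Li}, each with a single agent. Our treatment of that constraint is a form of ironing \cite{Myerson}.

\section{Model}

\subsection{The Design Problem}

There are $n\ge2$ risk-neutral firms, time is continuous, and nobody discounts. Stage 1 is feasible with probability $\alpha\in(0,1)$. Each firm \emph{researches} from time $0$ until it exits, is handed the solution, or \emph{discovers} it. Firm $i$ discovers at time $\xi_i$ if stage 1 is feasible and it is still researching then. The clocks $\xi_i$ are independent and exponential with rate $H$. Research costs $c>0$ per unit of time and cannot be paused. Exit is irreversible and unobserved.

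A discovery is private. The firm can submit it verifiably at any later time, or never. A firm that holds the solution and has not exited may work on stage 2 whenever it wishes. Stage 2 is free and succeeds verifiably at rate $\mu>0$. The project is worth $V$, which is $p_1+p_2$ in \cite{SZ}.

A \emph{mechanism} is a possibly random rule to which the sponsor commits. As a function of past messages and submissions, it sends private messages, hands a submitted solution to chosen firms, and determines payments $\pi_i\ge0$. Payments total at most $V$, and are zero if nobody discovers. All communication passes through the sponsor, and there are no side payments. The game in \cite{SZ} and the assignment of the project to one firm are both mechanisms. The sponsor maximizes the probability of a discovery. We make one assumption on the parameters.

\medskip
\textbf{A1.} $\alpha HV>c$, so that research is initially profitable.
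\medskip

We measure time in units of $1/H$ and money in units of $c/H$, so the success rate and the cost both equal one. Put
\[
v=\frac{HV}{c},\qquad \gamma=\frac1v,\qquad a=\frac{1-\alpha}{\alpha},\qquad g(x)=(v-1)e^{-x}-a .
\]
Then A1 reads $v>1+a$. After $x$ units of fruitless research, the expected profit from further research has the sign of $g(x)$. A monopolist therefore stops at the root of $g$,
\[
X^*=\ln\frac{v-1}{a}>0 .
\]

\subsection{Strategy, Information and Equilibrium}

An \emph{equilibrium} is a Nash equilibrium of the game that a mechanism induces. As usual in continuous time, we admit only profiles that determine a measurable outcome. A firm can always quit at a fixed date, and it can always run its strategy with a fictitious, later discovery time.

Fix an equilibrium and let $\tau_i$ be the time at which firm $i$ stops researching. Given all randomizations, let $s_i$ be its value when stage 1 is infeasible. The \emph{research path} and its total are
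\[
x(t)=\sum_i\min\{t,s_i\},\qquad X=x(\infty).
\]
When stage 1 is feasible, play follows this path until the first discovery, which comes after $t$ with probability $e^{-x(t)}$. The probability of a discovery is thus $\alpha(1-\E e^{-X})$.

Write $\E_1$ for expectation given feasibility, and define
\begin{gather*}
M(t)=\E_1\sum_i\pi_i\one\{\tau_i>t\},\qquad
K(t)=\E_1\sum_i(\tau_i-t)_++a\,\E[X-x(t)],\\
N(t)=\E[e^{-x(t)}-e^{-X}],\qquad
F_x(t)=(x'(t)-1)e^{-x(t)}+ax'(t)+e^{-X}.
\end{gather*}
Up to the factor $\alpha$, $M(t)$ is the pay promised to firms still researching at $t$, and $K(t)$ is their remaining cost. The function $F_x$ is nonnegative and vanishes once the path has ended. Let $q(t)$ be the probability, given feasibility, that at $t$ a discovery has occurred and some firm is still researching.

\begin{lem}\label{nec}
In every equilibrium of every mechanism, even if the sponsor observes exit:
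\begin{enumerate}
\item[(i)] $M(0)\le vN(0)$ and $M\le v(N+q)$;
\item[(ii)] $K\le M$, so that $X<\infty$ almost surely;
\item[(iii)] $e^tM(t)$ is nonincreasing;
\item[(iv)] $-K'\ge\E[x'(e^{-x}+a)]+q\ge\E F_x+\gamma M$ almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Payment requires a discovery. A payment counted in $M(t)$ requires either that the first discovery comes after $t$, or that it has already come and some firm is still researching.

(ii) By quitting at $t$, a firm saves its remaining cost and is still paid at least zero. Sum the resulting inequalities over firms.

(iii) Fix $t<t'$. Let firm $i$ ignore any discovery made in $(t,t']$, and play instead as if its clock were $t'$ plus a new exponential variable. This changes none of its costs, and changes nothing unless stage 1 is feasible and $\tau_i>t$. Given $\xi_i>t$, the clock on which it acts has the law of $\xi_i$ given $\xi_i>t'$. Since the deviation is unprofitable,
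\[
\E_1[\pi_i\one\{\tau_i>t\}]\ge e^{-t}\,\E_1[\pi_i\one\{\tau_i>t\}\mid\xi_i>t']
\ge e^{t'-t}\,\E_1[\pi_i\one\{\tau_i>t'\}].
\]

(iv) Given feasibility, the expected flow of research is $\E[x'e^{-x}]$ before the first discovery and at least $q$ after it. This is the first inequality. The second follows from $q\ge\gamma M-N$.
\end{proof}

Part (ii) is the constraint imposed by exit, and part (iii) the constraint imposed by concealment. The lemma also holds for one firm, where $q=0$. Then $K(X^*)\le vN(X^*)$ forces $X\le X^*$ almost surely, so no mechanism makes a monopolist work beyond $X^*$.

\section{Results}

\subsection{Characterization of the Optimal Mechanism}

We first combine the constraints of Lemma \ref{nec} into a family of budget inequalities. We then construct a common deadline at which the tightest of them binds, and implement it. Finally we show that no other research path, random or not, does better.

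A \emph{weight of type I} has parameters $0\le t_1\le t_2$ and is given by
\[
\omega(t)=\begin{cases}
e^{\gamma\min\{t,t_1\}},&t<t_2,\\
e^{\gamma t_1}\bigl(1+\gamma(e^{t_2-t_1}-1)\bigr)e^{\gamma(t-t_2)},&t\ge t_2 .
\end{cases}
\]
A \emph{weight of type II} is $\omega(t)=e^{t_2+\gamma(t-t_2)}\one\{t\ge t_2\}$, with $t_2\ge0$. Let $\mathcal W(T)$ be the set of weights of either type with $t_2\le T$.

\begin{lem}\label{dual}
For every equilibrium and every weight, $\int_0^\infty\omega\,\E F_x\,dt\le M(0)$.
\end{lem}

\begin{proof}
All integrals are finite, because $K\le M\le ve^{-t}$ and $\gamma<1$. Give the measure $d\omega$ an atom $\omega(0)$ at zero. By (iv) and (ii),
\[
\int\omega\,\E F_x\,dt\le\int K\,d\omega-\gamma\int\omega M\,dt\le\int M\,d\omega-\gamma\int\omega M\,dt .
\]
For type II the last expression is $e^{t_2}M(t_2)$. For type I it is
\[
M(0)+\gamma e^{\gamma t_1}\int_{t_1}^{t_2}\bigl(e^{t_2-t}M(t_2)-M(t)\bigr)dt .
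\]
Both are at most $M(0)$ by (iii).
\end{proof}

Now suppose that all firms work until $T$ unless there is a discovery. The path is $\hat x(t)=n\min\{t,T\}$, and on $[0,T]$ the functions $N$ and $F_x$ become
\[
\hat N(t)=e^{-nt}-e^{-nT},\qquad \hat F(t)=(n-1)e^{-nt}+na+e^{-nT}.
\]
The budget is exhausted when
\begin{equation}\label{T}
\max_{\omega\in\mathcal W(T)}\int_0^T\omega(t)\bigl[(n-1)e^{-nt}+na+e^{-nT}\bigr]dt=v(1-e^{-nT}).
\end{equation}

For each $T>0$ we construct a continuous schedule of promises $\hat M$, working backwards from $\hat M(T)=0$.
\begin{enumerate}
\item Solve $-\hat M'=\hat F+\gamma\hat M$ down to the first time $t_2$ at which $(1-\gamma)\hat M=\hat F$. If there is none, let $t_2=0$. In either case $t_2<T$.
\item Put $R(t)=\int_t^{t_2}\bigl(e^{t_2-s}\hat F(t_2)-\hat F(s)\bigr)ds$. Let $t_1$ be the least $t\in[0,t_2]$ such that $R\ge0$ on $[t,t_2]$. On the \emph{window} $[t_1,t_2]$, hold $e^t\hat M(t)$ constant.
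\item On $[0,t_1]$, solve $-\hat M'=\hat F+\gamma\hat M$ again.
\end{enumerate}
If $R(t_1)=0$, the \emph{associated weight} is that of type I with parameters $t_1,t_2$. Otherwise $t_1=0<t_2$, and it is that of type II with parameter $t_2$. Finally, set
\[
\hat q=\gamma\hat M-\hat N,\qquad
\hat K(t)=\int_t^T(\hat F+\gamma\hat M)\,ds=\int_t^T\bigl(ne^{-ns}+na+\hat q(s)\bigr)ds .
\]

\begin{lem}\label{con}
For every $T>0$, we have $\hat K\le\hat M$, the function $e^t\hat M(t)$ is nonincreasing, and the associated weight attains the maximum in \eqref{T}, which equals $\hat M(0)$. Under A1, equation \eqref{T} has a positive root. At any such root, $nT>X^*$, $\hat q(0)=\hat q(T)=0$, and $\hat q>0$ on $(0,T)$.
\end{lem}

\begin{proof}
By differentiation, $\hat M-\hat K$ equals $R$ on the window and zero elsewhere. Let $f=e^t\hat F$, a convex function. Outside the window, $\varphi=(e^t\hat M)'$ equals $(1-\gamma)e^t\hat M-f$, which is negative on $(t_2,T]$. If $t_1>0$, its minimality gives points $s\uparrow t_1$ with $f(s)>f(t_2)$. By convexity, $f$ decreases on $[0,t_1]$ and $f(t_1)\ge f(t_2)$. On $[0,t_1]$ we then have $\varphi'\ge(1-\gamma)\varphi$ and $\varphi(t_1)=f(t_2)-f(t_1)\le0$, so $\varphi\le0$.

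The proof of Lemma \ref{dual} now applies to $\hat M,\hat K,\hat F$, extended by zero. For the associated weight each of its steps is an equality, so the maximum in \eqref{T} is $\hat M(0)$. This maximum is continuous in $T$, is at least $naT$, and is asymptotic to $n(1+a)T$ as $T\to0$. The right side of \eqref{T} is bounded, and is asymptotic to $nvT$ as $T\to0$. By A1 there is a positive root.

At a root, $\hat q(0)=\hat q(T)=0$. On the window $(e^t\hat q)'=-(e^t\hat N)'>0$, and outside it
\begin{equation}\label{q}
(e^{\gamma t}\hat q)'=\gamma ne^{\gamma t}g(nt).
\end{equation}
Hence $\hat q>0$ on $(0,\min\{T,X^*/n\}]$, which forces $nT>X^*$. For $X^*/n\le t<T$,
\[
v\hat q(t)\ge\hat K(t)-v\hat N(t)=\int_t^T\bigl(\hat q(s)-ng(ns)\bigr)ds>\int_t^T\hat q(s)\,ds .
\]
So $e^{\gamma t}\int_t^T\hat q$ decreases to zero on this interval. It is therefore nonnegative, and $\hat q(t)>0$.
\end{proof}

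Outside the window, firms are promised just enough to stay. Inside it, promises that small would make a discoverer wait before reporting, so the sponsor must leave a rent.

Fix a positive root $T$ of \eqref{T}, and put
\[
\beta(t)=\frac{1-e^{-n(T-t)}}{n},\qquad h(t)=-\gamma\bigl(\hat M'(t)+\hat M(t)\bigr)\ge0 .
\]
The \textbf{successor mechanism} has four rules.
\begin{enumerate}
\item All firms are asked to research and to submit any discovery at once. If nothing is submitted by $T$, all are dismissed.
\item If the first submission comes at $t<T$, its author wins with probability $\beta(t)$, and the others are dismissed. Otherwise one of the other $n-1$ firms is chosen uniformly as successor. It is told nothing, and all other firms are dismissed.
\item The successor wins as soon as it submits a discovery or is \emph{released}, that is, handed the solution. Release occurs at the hazard rate $h(s)/\hat q(s)$ at calendar time $s$, and by $T$ at the latest.
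\item The winner is paid $v$ when it completes stage 2. Nobody else is paid.
\end{enumerate}
A firm that has exited cannot complete stage 2. The second stage thus verifies that the successor stayed, although exit is never observed.

\begin{lem}\label{obey}
In the successor mechanism, it is an equilibrium for each firm to submit any discovery at once, and otherwise to research until it is dismissed or released. The project is then completed with probability $\alpha(1-e^{-nT})$.
\end{lem}

\begin{proof}
Condition on feasibility and suppose that all firms obey. Successors are appointed at the rate $ne^{-nt}(1-\beta)=ne^{-nt}-\hat N$. They stop researching at the hazard rate $1+h/\hat q$. The definitions give
\[
\hat q'=(ne^{-nt}-\hat N)-\hat q-h .
\]
Integrate this linear equation from $\varepsilon$ and let $\varepsilon\downarrow0$. Since $\hat q(0)=0$, the result is that $\hat q(t)$ is the probability that a successor is researching at $t$. Consequently $K=\hat K$.

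Now suppose that firm $i$ has neither submitted nor exited by $t$, while the others obey. With probability $e^{-(n-1)t}$ nobody has submitted. With probability $e^t\hat q(t)/n$, firm $i$ is an unreleased successor. These are the cases in which it has heard nothing. Submitting at $t$ in these cases earns
\[
U(t)=v\Bigl(e^{-(n-1)t}\beta(t)+\frac{e^t\hat q(t)}n\Bigr)=\frac{e^t\hat M(t)}n .
\]
While it waits, releases earn it the flow $ve^th/n=-U'$. Waiting until any $t'\in[t,T]$ therefore earns $U(t')-\int_t^{t'}U'=U(t)$. Since $U(T)=0$, never submitting earns the same. Immediate submission is optimal.

The only other choice is to quit at some date $t$ if no discovery or message has arrived. This lowers the firm's expected payoff by $\alpha(\hat M(t)-\hat K(t))/n\ge0$.
\end{proof}

\begin{thm}\label{main}
Let $n\ge2$ and assume A1. Equation \eqref{T} has exactly one positive root $T_n$. The maximum probability of a discovery, over all mechanisms and all their equilibria, is
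\[
\alpha\bigl(1-e^{-nT_n}\bigr).
\]
It is attained by the successor mechanism, and would be no higher if the sponsor observed exit. In every equilibrium that attains it, all $n$ firms research until $T_n$ and then stop, almost surely, unless a discovery occurs.
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

The difficulty in the proof is that the sponsor could secretly dismiss some firms before any discovery. Those who remain would then read less into a long silence, and would be cheaper to retain. The appendix shows that this saving is always outweighed, because the research of the dismissed firms must be done later, when it is harder to reward.

\subsection{Welfare Analysis}

Let $X_n=nT_n$ be the total research that the optimal mechanism sustains without a discovery. A feasible project is missed with probability $e^{-X_n}$, against $e^{-X^*}$ under monopoly.

\begin{prop}\label{welfare}
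Let $n\ge2$ and assume A1.
\begin{enumerate}
\item[(i)] $X_n>2X^*$, and $X_n$ is strictly increasing in $n$.
\item[(ii)] If $n\ge(v-1)/a$, then $t_2=0$ and $X_n$ is the positive root of $\int_0^Xe^{x/(nv)}g(x)\,dx=0$.
\item[(iii)] As $n\to\infty$, $X_n$ tends to the positive root of $(v-1)(1-e^{-X})=aX$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

By (i), each of two optimally managed firms is willing to work longer than a monopolist who keeps the whole value. The limit in (iii) is the point at which research, done without duplication, uses up the project's entire expected value. It grows linearly in $v$, whereas $X^*$ grows logarithmically.

The unusual features of the successor mechanism cannot be avoided.

\begin{prop}\label{features}
Let $n\ge2$ and assume A1. In every equilibrium that attains the maximum in Theorem \ref{main}:
\begin{enumerate}
\item[(i)] $q\ge\hat q>0$ almost everywhere on $(0,T_n)$, and $q=\hat q$ almost everywhere on $(t_2,T_n)$;
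\item[(ii)] with positive probability, a firm that made no discovery is paid.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendix B.
\end{proof}

In the equilibrium of \cite{SZ}, secrecy begins late and lasts until the rival leaves. In an optimal mechanism, a firm may be working on a solved problem from the very start, and the probability of this falls to zero at the deadline. There secrecy serves to drive a rival out, while here it serves to keep one in.

\medskip\noindent\textbf{Numerical Example}

Take the parameters of \cite{SZ}: $n=2$, $H=1$, $\alpha=0.8$ and $V=1.2$. With $c=0.8$, Proposition \ref{welfare}(ii) applies. Its equation reduces to $u^2=u+1$ for $u=e^{X/3}$, so $X_2=3\ln\frac{1+\sqrt5}2$. With $c=0.2$, the window is approximately $[0,2.28]$ and $T_2\approx3.385$. The research totals in the first two rows below are those reported in \cite{SZ}.

\begin{center}
\begin{tabular}{lcccc}
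\hline
&\multicolumn{2}{c}{$c=0.8$}&\multicolumn{2}{c}{$c=0.2$}\\
&Research&Success&Research&Success\\
\hline
Competition in \cite{SZ}&0.588&0.356&3.074&0.763\\
Monopoly&0.693&0.400&2.996&0.760\\
Successor mechanism&1.444&0.611&6.77&0.799\\
\hline
\end{tabular}
\end{center}

\medskip\noindent\textbf{Discussion}

The indifferences in Lemma \ref{obey} can be broken at arbitrarily small loss. Run the mechanism designed for value $V-\varepsilon$ and cost $c+\varepsilon$, and pay $\varepsilon$ for the first submission. Delay and early exit become strictly unprofitable. The deadline changes little, since the two sides of \eqref{T} are continuous and cross at a unique positive root. We do not claim that the obedient equilibrium is unique.

Two features of Song and Zhao's technology matter. A firm cannot stay in the race without researching, which is why the sponsor can reward it for staying. All firms also start together, and the upper bound does not cover a sponsor who can recruit new firms later.

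\section{Conclusion}

For the race of Song and Zhao, with a committed sponsor who controls communication and a fixed value, we have found the highest attainable probability of success for every number of firms. The sponsor should invite all of them, set one deadline, and use early discoveries to reward a firm that keeps working. Under these rules monopoly is never optimal. Discounting, collusion and differences among firms would each change the price of postponing rewards, and the optimal mechanism in those settings remains open.

\begin{thebibliography}{99}
\bibitem{BEM} Bimpikis, K., Ehsani, S., and Mostagir, M. Designing dynamic contests. \emph{Operations Research} 67 (2019), 339--356.
\bibitem{BM} Bloch, F., and Markowitz, P. Optimal disclosure delay in multistage R\&D competition. \emph{International Journal of Industrial Organization} 14 (1996), 159--179.
\bibitem{Choi} Choi, J. P. Dynamic R\&D competition under ``hazard rate'' uncertainty. \emph{RAND Journal of Economics} 22 (1991), 596--610.
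\bibitem{CS} Curello, G., and Sinander, L. Screening for breakthroughs. arXiv:2011.10090.
\bibitem{EGKR} Ely, J. C., Georgiadis, G., Khorasani, S., and Rayo, L. Optimal feedback in contests. \emph{Review of Economic Studies} 90 (2023), 2370--2394.
\bibitem{GT} Green, B., and Taylor, C. R. Breakthroughs, deadlines, and self-reported progress: Contracting for multistage projects. \emph{American Economic Review} 106 (2016), 3660--3699.
\bibitem{HKL} Halac, M., Kartik, N., and Liu, Q. Contests for experimentation. \emph{Journal of Political Economy} 125 (2017), 1523--1569.
\bibitem{KRC} Keller, G., Rady, S., and Cripps, M. Strategic experimentation with exponential bandits. \emph{Econometrica} 73 (2005), 39--68.
\bibitem{Lazear} Lazear, E. P. Why is there mandatory retirement? \emph{Journal of Political Economy} 87 (1979), 1261--1284.
\bibitem{Li} Li, H. Contracting for experimentation with private findings. arXiv:2611.01037.
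\bibitem{Moroni} Moroni, S. Experimentation in organizations. \emph{Theoretical Economics} 17 (2022), 1403--1450.
\bibitem{Myerson} Myerson, R. B. Optimal auction design. \emph{Mathematics of Operations Research} 6 (1981), 58--73.
\bibitem{SZ} Song, Y., and Zhao, M. Dynamic R\&D competition under uncertainty and strategic disclosure. arXiv:1610.03715.
\bibitem{Wu} Wu, N. Sharing credit for joint research. arXiv:2307.12104.
\end{thebibliography}

\appendix
\section{Proof of Theorem 1}

Fix any positive root $T$ of \eqref{T} and its associated weight $\omega$. Write $\omega_T=\omega(T)$, $\Omega(t)=\int_0^t\omega$, $\Delta=T-t_2$ and $\ell=t_2-t_1$. The proof has five parts.

\medskip\noindent\textbf{Part I: reduce the theorem to an inequality for single paths.} Define
\[
k=\omega_T(ae^{nT}+1)-\Omega(T),\qquad B=k+\Omega-\omega,\qquad \bar k=\omega_T\bigl(ae^{nT}-(v-1)\bigr).
\]
Then $B(T)=a\omega_Te^{nT}$, and $\bar k>0$ because $nT>X^*$. The function $k+\Omega-v\omega$ equals $\bar k$ from $t_2$ on. It is at least $\bar k$ earlier, since $e^\ell-1\ge\ell$. Evaluating it at the first time at which $\omega>0$ gives $k>v$. It also follows that
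\begin{equation}\label{flow}
B(t)e^{-x}-a\omega(t)\ge\bar ke^{-x}+\omega(t)g(x),\quad\text{with equality for }t\ge t_2 .
\end{equation}
Since $\bar ke^{-x}+\omega_Tg(x)=a\omega_T(e^{nT-x}-1)$, both sides of \eqref{flow} are positive when $t\le T$ and $x<nT$, and negative when $t\ge T$ and $x>nT$.

For a path that ends at time $\tau$, put
\[
L[x]=\int_0^\tau\bigl(B(t)e^{-x(t)}-a\omega(t)\bigr)x'(t)\,dt .
\]
Integration by parts gives $\int\omega F_x\,dt=k(1-e^{-X})-L[x]$. We shall prove that
\begin{equation}\label{key}
L[x]<L[\hat x]\quad\text{for every research path }x\ne\hat x\text{ with }X<\infty .
\end{equation}
In any equilibrium, Lemmas \ref{nec} and \ref{dual} give $(k-v)(1-\E e^{-X})\le\E L[x]$. Lemma \ref{con} gives $(k-v)(1-e^{-nT})=L[\hat x]$. So \eqref{key} implies $\E e^{-X}\ge e^{-nT}$, with equality only if $x=\hat x$ almost surely. By Lemma \ref{obey} the bound is attained. Every positive root of \eqref{T} thus yields the maximum, so the root is unique, and the theorem follows.

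If a path ends before $T$, keeping its last firm until $T$ raises $L$, by \eqref{flow}. In proving \eqref{key} we may therefore assume $\tau\ge T$.

\medskip\noindent\textbf{Part II: estimates for the associated weight.} Let
\[
G_i(D)=(1-\gamma)\int_0^De^{-(i-\gamma)r}dr,\qquad P(t)=\int_{(t,T]}e^{-nu}\,dB(u),
\]
where $dB=\omega\,du-d\omega$. For type I, the jump of $\omega$ at $t_2$ is $\sigma=\gamma e^{\gamma t_1}(e^\ell-1)$. From $t_2$ on, $\omega(u)=\kappa e^{\gamma u}$ with $\kappa=(1+\gamma(e^\ell-1))e^{-\gamma\ell}\ge1$.

\smallskip\noindent\emph{(a) If $t_2>0$, then $(1-\gamma)e^{\gamma\Delta}\ge1$.}

Since $\hat F$ decreases, $\hat F(t_2)=(1-\gamma)\int_0^\Delta e^{\gamma r}\hat F(t_2+r)\,dr\le(v-1)(e^{\gamma\Delta}-1)\hat F(t_2)$. This rearranges to the claim.

\smallskip\noindent\emph{(b) $a(\omega_T-\omega(t))-P(t)=\omega(t)\hat q(t)/n\ge0$ on $[t_2,T]$, and for type I also on $[0,t_1]$. In particular, $P(0)=a(\omega_T-1)$ for type I.}

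Both sides vanish at $T$. By \eqref{q}, both have derivative $\gamma\omega(t)g(nt)$ outside the window. For type I with $t_1<t_2$, put $I=e^{\gamma t_1}\int_{t_1}^{t_2}e^{-nu}du$. From $t_1$ to $t_2$ the left side changes by $I-\sigma(a+e^{-nt_2})$, and the right side by $I-\sigma(\hat M(t_2)-\hat q(t_2))/n$. These agree, because $\hat M(t_2)=\hat F(t_2)+\gamma\hat M(t_2)=n(a+e^{-nt_2})+\hat q(t_2)$.

\smallskip\noindent\emph{(c) For type I and $t\le t_1$, $P(t)\ge\omega(t)e^{-nt}G_n(T-t)$.}

The right side is the value that $P(t)$ would have for the weight $e^{\gamma u}$. The two weights agree on $[0,t_1]$, so it suffices to take $t=0$. Let $\epsilon(u)=\omega(u)-e^{\gamma u}$. It is nonpositive before $t_2$ and nonnegative afterwards, and direct integration gives $\int_0^\infty\epsilon e^{-u}du=0$. Hence
\[
\int_0^T\epsilon e^{-nu}du\le e^{-(n-1)t_2}\int_0^T\epsilon e^{-u}du
=-\frac{\epsilon(T)e^{-T-(n-1)t_2}}{1-\gamma}\le-\epsilon(T)e^{-nT}.
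\]
Integrating by parts, $P(0)-G_n(T)=-\epsilon(T)e^{-nT}-(n-1)\int_0^T\epsilon e^{-nu}du\ge0$.

\smallskip\noindent\emph{(d) For type I and $s<t_2$, $P(s)\le P(0)\min\{1,\ \omega(s)e^{\gamma\Delta-ns}\}$.}

The first bound holds because $dB\ge0$ on $(0,t_2)$. For the second, split off from $\omega$ the term $\sigma e^{\gamma(u-t_2)}\one\{u\ge t_2\}$. It contributes $\sigma e^{-nt_2}(G_n(\Delta)-1)\le0$ to $P(s)$. The rest of $\omega$ is nondecreasing, and is at most $\omega(s)e^{\gamma(u-s)}$ for $u\ge s$. So $P(s)\le\omega(s)e^{-ns}G_n(T)/(1-\gamma)$. Now use (a) and (c).

\smallskip\noindent\emph{(e) For type I with $t_2>0$, and $s\le t_2$, $a(\omega_T-\omega(s))\ge\omega(s)e^{-s}P(0)$.}

Put $u=\omega_T/\omega(s)\ge e^{\gamma\Delta}$, so that $\gamma u\le u-1$ by (a). We also have $\omega(s)\le1+\gamma(e^s-1)$. For $s<t_2$ this follows from convexity of the exponential. At $t_2$ it then follows from $(1+\gamma(e^{t_1}-1))(1+\gamma(e^\ell-1))\le1+\gamma(e^{t_2}-1)$. Thus $\omega_T-1\le u-1+\gamma u(e^s-1)\le(u-1)e^s$, and (b) gives the claim.

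\smallskip\noindent\emph{(f) In all cases, $a(e^{\gamma\Delta}-1)\ge e^{-t_2}G_n(\Delta)$ and $nT>2X^*$.}

For type I, the first inequality follows from (b) if $t_2=0$, and from (e) at $s=t_2$ together with (c) otherwise. For type II, (b) gives
\[
a(e^{\gamma\Delta}-1)=e^{-nt_2}G_n(\Delta)+\hat q(t_2)/n .
\]
Here $\hat q(t_2)=e^{-t_2}\hat N(0)-\hat N(t_2)\ge e^{-t_2}-e^{-nt_2}$ and $G_n\le1/n$, which proves the inequality.

Next, $\int_0^\Delta e^{(\gamma-n)r}dr>e^{-n\Delta/2}\int_0^\Delta e^{\gamma r}dr$. To see this, center both integrals at $\Delta/2$ and compare $\cosh((n-\gamma)r)$ with $\cosh(\gamma r)$. The first inequality now gives $a>(v-1)e^{-t_2-n\Delta/2}\ge(v-1)e^{-nT/2}$, that is, $nT>2X^*$.

\medskip\noindent\textbf{Part III: paths on which no firm leaves before $t_2$.} Such a path agrees with $\hat x$ up to $x_2=nt_2$. Let $t(x)$ be its inverse, and put $w(x)=\omega(x/n)$ and $r(x)=\gamma(t(x)-x/n)$. Then $r(x_2)=0$ and $0\le r'\le1$. By \eqref{flow}, the part of $L$ after $t_2$ is
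\begin{equation}\label{tail}
\int_{x_2}^X\bigl(\bar ke^{-x}+e^{r(x)}w(x)g(x)\bigr)dx .
\end{equation}
Put $b=X^*-x_2$. Let $\rho=r(\min\{X,X^*\})$ if $b>0$, and $\rho=0$ otherwise. If $\rho=0$, then $r$ can be positive only where $g<0$. In that case \eqref{tail} is uniquely maximized by $r=0$ and $X=nT$, which is the path $\hat x$.

Suppose instead that $0<\rho\le b$. We have $r(x)\le\min\{\rho,x-x_2\}$ below $X^*$ and $r(x)\ge\rho$ above it. So \eqref{tail} is at most
\[
J(\rho)=\int_{x_2}^{X^*}\bigl(\bar ke^{-x}+e^{\min\{\rho,x-x_2\}}wg\bigr)dx+\int_{X^*}^\infty\bigl(\bar ke^{-x}+e^\rho wg\bigr)_+dx ,
\]
while $J(0)$ is its value at $\hat x$. It suffices to show that $J$ is strictly decreasing on $[0,b]$.

Let $b'=nT-X^*$ and define
\[
A(s)=\int_{X^*-s}^{X^*}wg\,dx,\qquad C(s)=-\int_{X^*}^{X^*+s}wg\,dx,\qquad S(s)=\int_0^s\sinh\frac u2\,du=4\sinh^2\frac s4 .
\]
By (b) at $t_2$, $A(b)\le C(b')$. On $[x_2,\infty)$ we can write $wg=\phi(x)\sinh((X^*-x)/2)$, where $\phi=2awe^{(X^*-x)/2}$ is decreasing because $\gamma/n<1/2$. Hence $A/S$ is increasing and at least $\phi(X^*)$, while $C/S$ is decreasing and at most $\phi(X^*)$. It follows that $b\le b'$. Since $S$ is log-concave,
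\begin{equation}\label{trim}
A(b-\rho)\le A(b)\frac{S(b-\rho)}{S(b)}\le C(b')\frac{S(b'-\rho)}{S(b')}\le C(b'-\rho).
\end{equation}

The second integrand in $J$ is positive up to the point $X_\rho>X^*$ at which $e^{\rho+x}w|g|=\bar k$. Now $\bar k=e^{nT}w(nT)|g(nT)|$, and $w|g|$ strictly increases above $X^*$. So $X_\rho>nT-\rho\ge X^*$, and by \eqref{trim},
\[
J'(\rho)=e^\rho\int_{x_2+\rho}^{X_\rho}wg\,dx<e^\rho\bigl(A(b-\rho)-C(b'-\rho)\bigr)\le0 .
\]

\medskip\noindent\textbf{Part IV: a firm leaves before $t_2$, and $n=2$.} We begin with an identity valid for all $n$. Let $y(u)=nu-x(u)$ and $Y=y(T)$, and let $L_T[x]$ be the part of $L[x]$ up to time $T$. Integration by parts gives
\begin{equation}\label{dec}
L_T[x]-L[\hat x]=\int_{(0,T]}(e^{y}-1)e^{-nu}dB-a\int_{(0,T]}y\,d\omega-a\omega_T(e^Y-1-Y).
\end{equation}

Let $n=2$ and let one firm leave at $t<t_2$, so that $y(u)=(u-t)_+$ on $[0,T]$. By (f), $x(T)\ge T>X^*$. By \eqref{flow}, the part of $L$ after $T$ is then at most $\int_{x(T)}^{2T}a\omega_T(e^{2T-x}-1)dx=a\omega_T(e^Y-1-Y)$. So it suffices to prove that
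\[
\Gamma(t)=a\int_{(t,T]}(u-t)\,d\omega-\int_{(t,T]}(e^{u-t}-1)e^{-2u}dB>0 .
\]
Since $e^{-u}dB=-d(\omega e^{-u})$,
\[
\Gamma'(t)=\omega(t)e^{-2t}-\omega_Te^{-T-t}-a(\omega_T-\omega(t)).
\]
For type II this is negative before $t_2$. For type I, inside the window it is a convex quadratic in $e^{-t}$ with a negative constant term. It can therefore change sign only from positive to negative, and $\Gamma$ is smallest at an end of the window. It remains to treat $t=t_2$ and, for type I, $t\le t_1$.

For such $t$, put $D=T-t$ and $\theta=G_1(D)/G_2(D)-1$. Evaluating the integrals shows that $0<\theta\le1/(1-\gamma)$. Since $\omega_T\ge\omega(t)e^{\gamma D}$,
\[
\int_{(t,T]}e^{-t-u}dB=\omega(t)e^{-2t}-\omega_Te^{-T-t}\le\omega(t)e^{-2t}G_1(D)\le(1+\theta)P(t).
\]
The last step is (c), or an equality if $t=t_2$. With (b) we obtain
\begin{equation}\label{mean}
\Gamma(t)\ge a\int_{(t,T]}(u-t-\theta)\,d\omega .
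\end{equation}
Now $\theta$ is the mean of $e^r-1$ under the density on $[0,D]$ proportional to $e^{-(2-\gamma)r}$. Writing this mean in terms of tail probabilities,
\[
\theta=\int_0^De^{\gamma s/2}\frac{\sinh((1-\frac\gamma2)(D-s))}{\sinh((1-\frac\gamma2)D)}ds
<\int_0^De^{\gamma s/2}\frac{\sinh(\frac\gamma2(D-s))}{\sinh(\frac\gamma2D)}ds .
\]
The inequality holds because $\sinh(p(D-s))/\sinh(pD)$ decreases in $p>0$. The right side is the mean of $r$ under the density proportional to $e^{\gamma r}$. Hence $\int_t^T(u-t-\theta)\,de^{\gamma u}>0$, which settles $t=t_2$.

For type I and $t\le t_1$, write $\omega=\kappa e^{\gamma u}-\eta$, where $\eta\ge0$ vanishes from $t_2$ on. The term $-\eta$ contributes $\int_t^{t_2}\eta\,du-\theta\eta(t)$ to the integral in \eqref{mean}. This is nonnegative, because
\[
\int_t^{t_2}\eta\,du\ge e^{\gamma t_1}\int_0^\ell(\kappa e^{\gamma r}-1)e^{-r}dr=\frac{e^{\gamma t_1}(\kappa-1)}{1-\gamma}\ge\theta\eta(t).
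\]
So $\Gamma(t)>0$.

\medskip\noindent\textbf{Part V: a firm leaves before $t_2$, and $n\ge3$.} First straighten the path after $t_2$, keeping $X$ fixed. If $x(t_2)\ge X^*$, give it the constant slope $m=x'(t_2+)$. Otherwise let $m$ be its average slope from $t_2$ until it reaches $\min\{X,X^*\}$. By concavity, levels below $X^*$ are now reached no earlier, and levels above $X^*$ no later. By \eqref{flow}, $L$ does not fall. If the new path ends before $T$, extend it to $T$ at slope $m$, which raises $L$.

Here $m\in[1,n-1]$ need not be an integer. With $j=n-m\ge1$, we have $0\le y'\le j$ on $[0,t_2]$ and $Y=y(t_2)+j\Delta$.

Let $r=\tau-T$, and in integrals to infinity continue $x$ at slope $m$. Since $B$ increases after $T$, integration by parts bounds the part of $L$ after $T$ by
\[
a\omega_T\bigl[e^Y-e^{Y-mr}-mv(e^{\gamma r}-1)\bigr]+\int_T^\infty e^{-x}dB .
\]
The bracket is largest at $r=Y/(m+\gamma)$. Adding \eqref{dec} and changing the order of integration,
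\[
L[x]-L[\hat x]\le\int_0^Ty'\bigl[e^yP-a(\omega_T-\omega)\bigr]ds+\int_T^\infty e^{-x}dB-a\omega_T\Psi(Y),
\]
where
\[
\Psi(Y)=(1+mv)\bigl(e^{\gamma Y/(m+\gamma)}-1\bigr)-Y=\int_0^Y\bigl(e^{\gamma u/(m+\gamma)}-1\bigr)du .
\]
Put $z(s)=\gamma(j\Delta+y(s))/(m+\gamma)$. Then $\Psi(Y)=\Psi(j\Delta)+\int_0^{t_2}y'(e^z-1)ds$, so $L[x]-L[\hat x]\le I_1+I_2$ with
\begin{align*}
I_1&=\int_0^{t_2}y'\bigl[e^yP-a(\omega_Te^z-\omega)\bigr]ds,\\
I_2&=j\int_{t_2}^T\bigl[e^yP-a(\omega_T-\omega)\bigr]ds+\int_T^\infty e^{-x}dB-a\omega_T\Psi(j\Delta).
\end{align*}

\smallskip\noindent\emph{Proof that $I_1\le0$.} For type II and $s<t_2$, $P(s)=\omega(t_2)e^{-nt_2}(G_n(\Delta)-1)<0$, and the claim is immediate. For type I, fix $s<t_2$ and recall that $y\le js$ and $\omega(s)\le e^{\gamma s}$.

Suppose that $e^z\ge\omega(s)$. Then $a(\omega_Te^z-\omega(s))\ge e^zP(0)$ by (b). By (d) it suffices to show that
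\[
\min\{y,\ y+\gamma\Delta-(n-\gamma)s\}\le z .
\]
If $my\le\gamma j\Delta$, then $y\le z$. Otherwise $s>\gamma\Delta/m$ and $z>\gamma j\Delta/m$, and the second entry is at most $\gamma\Delta-(m-\gamma)s<\gamma^2\Delta/m<z$.

Suppose instead that $e^z<\omega(s)$, so that $z<s$. By (e), $a(\omega_Te^z-\omega(s))\ge\omega(s)e^{z-s}P(0)$. By (d) it suffices to show that $y+\gamma\Delta-z\le(n-1)s$. Since $j\ge1$, we have $\gamma\Delta+\gamma y/j\le(m+\gamma)z$. Therefore
\[
y+\gamma\Delta-z\le(m-1+\gamma)z+(1-\gamma/j)y\le(m-1+\gamma)s+(j-\gamma)s=(n-1)s .
\]

\smallskip\noindent\emph{Proof that $I_2<0$.} Put
\[
\lambda=\frac{n+\gamma}{m+\gamma},\qquad \delta=\frac{n-\gamma}{e^{(n-\gamma)\Delta}-1},\qquad
Q=(1+mv)\Bigl(\frac{e^{\lambda\gamma\Delta}-1}{e^{\gamma\Delta}-1}-\lambda\Bigr).
\]
After $t_2$ we have $dB=(1-\gamma)\omega\,du$, and direct integration gives
\begin{align*}
\frac{I_2}{\omega(t_2)}&=e^{-x(t_2)}\Bigl(\frac{1-\gamma}{m-\gamma}-G_n(\Delta)\Bigr)-a(e^{\gamma\Delta}-1)Q\\
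&=e^{-x(t_2)}G_n(\Delta)\frac{j+\delta}{m-\gamma}-a(e^{\gamma\Delta}-1)Q .
\end{align*}
By (f) and $x(t_2)\ge t_2$, it suffices to show that $Q>(j+\delta)/(m-\gamma)$.

Since $\lambda>1$, $Q$ increases in $\Delta$. By (a) and the binomial series,
\[
Q\ge\frac{m+\gamma}{\gamma^2}\bigl[(1-\gamma)^{1-\lambda}-1-(\lambda-1)\gamma\bigr]
=j\sum_{i\ge0}\frac{\lambda(\lambda+1)\cdots(\lambda+i)}{(i+2)!}\gamma^i .
\]
We have $m\lambda\ge(n+\gamma)/(1+\gamma)>2$. So the ratio $(\lambda+i)/(i+2)$ of consecutive coefficients is at least $1/m$, and $Q\ge j(m\lambda/2)/(m-\gamma)$. It remains to verify that
\begin{equation}\label{last}
j\Bigl(\frac{m\lambda}2-1\Bigr)\ge\frac{1-\gamma}2>\delta .
\end{equation}

As a function of $m\in[1,n-1]$, the left side is a product of two positive concave functions, so it is smallest at an endpoint. At $m=1$ it is at least $(1-\gamma)/(1+\gamma)$, and at $m=n-1$ it is at least $1/(2+\gamma)$. Both exceed $(1-\gamma)/2$.

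Finally, (a) gives $\Delta\ge-\ln(1-\gamma)/\gamma\ge1+\gamma/2+\gamma^2/3+\gamma^3/4$. Hence $(3-2\gamma)\Delta\ge3-\gamma/2-\gamma^4/2\ge2$, and so $(n-2\gamma)\Delta\ge n-1$. Using (a) again, $e^{(n-\gamma)\Delta}\ge e^{n-1}/(1-\gamma)$. Therefore
\[
\delta\le\frac{(1-\gamma)n}{e^{n-1}-1}\le\frac{3(1-\gamma)}{e^2-1}<\frac{1-\gamma}2 .
\]
This proves \eqref{last}, and with it \eqref{key} and the theorem. \qed

\section{Proofs of Propositions 1 and 2}

\textbf{Proposition 1.} (i) The bound is estimate (f). With $n+1$ firms, the sponsor can dismiss one at time zero and run the $n$-firm mechanism. By the last statement of Theorem \ref{main} this is not optimal, so $X_{n+1}>X_n$.

(ii) If $t_2>0$, then $na<\hat F(t_2)=(1-\gamma)\hat M(t_2)<v-1$. So $n\ge(v-1)/a$ implies $t_2=0$, and integrating \eqref{q} over $[0,T_n]$ gives the equation. Its positive root is unique because $g$ changes sign once.

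(iii) For these $n$ we have $\int_0^{X_n}g\ge0$, because $(e^{X^*/(nv)}-e^{x/(nv)})g(x)\ge0$. The increasing sequence $X_n$ is therefore bounded. Passing to the limit in (ii), its limit solves $\int_0^Xg=0$. \qed

\medskip\noindent\textbf{Proposition 2.} (i) By Part I, an optimal equilibrium has $x=\hat x$ almost surely, and every step of Lemma \ref{dual} is an equality for the associated weight. Thus Lemma \ref{nec}(iv) holds with equality almost everywhere on $\{\omega>0\}$, $K=M$ almost everywhere with respect to $d\omega$, and $e^tM$ is constant on $(t_1,t_2]$.

Since $0\le K\le ve^{-t}$, these conditions force $K=0$ from $T$ on. Working backwards from $T$, they reproduce the construction of $\hat M$. Hence $M=\hat M$ almost everywhere on $[0,T]$, and $K=\hat K$ on $[t_2,T]$. Lemma \ref{nec}(i) gives $q\ge\hat q$ almost everywhere. Equality in Lemma \ref{nec}(iv) gives $q=\hat q$ almost everywhere on $(t_2,T)$.

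(ii) Suppose that only discoverers are paid. Then $M(t)$ is at most $v$ times the expected number of discoveries after $t$, given feasibility. That number is $\E_1\sum_i(\tau_i-t)_+=K(t)-an(T-t)$. Since $K\le M$, we get $(v-1)K(t)\ge van(T-t)$. Divide by $T-t$ and let $t\uparrow T$. Because $\hat K(t)/(T-t)\to n(e^{-nT}+a)$, this gives $g(nT)\ge0$, contradicting $nT>X^*$. \qed

\end{document}
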